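# Virtual Group Knowledge of Independent Observers: A McKinsey–Tarski Theorem and Its Failure on the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study virtual group knowledge in topological evidence models where each of $n\ge2$ agents measures one coordinate of a product space and has no private hard information. For the language with operators for individuals and the full group, we finitely axiomatize the logic of all such models and prove it decidable. It is the logic of a given product of dense-in-itself, zero-dimensional, separable metrizable spaces exactly when at least two factors are non-compact. In particular, it is the logic of $\mathbb Q^n$. The logic of $\mathbb R^n$, in contrast, is $\Pi^1_1$-complete, although its fragment without group operators is decidable. Recursive axiomatization remains impossible for semialgebraic propositions, and on every product with two non-trivial path-connected metrizable factors.

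## 1 Introduction

Topological semantics treats a piece of evidence as an open set. Its standard illustration is *measurement*: an instrument of finite precision locates a real quantity in an open interval. The theorem of McKinsey and Tarski [14] says that this illustration loses nothing, since the logic $\mathsf{S4}$ of all spaces is also the logic of the real line. Baltag, Bezhanishvili and Fernández González proved the corresponding theorem, with $\mathsf{S4.2}$, for the *fallible knowledge* of the dense-interior semantics [2,4]. They also found generic models for a fragment of the multi-agent language [3].

Baltag, Gattinger and Gomes [5] recently studied this semantics for groups. A group's evidence is the *join* of its members' topologies, and its *virtual knowledge* is what the members would know after sharing their evidence. Over arbitrary topologies, they obtained decidable axiomatizations of group evidence, and of the knowledge and belief of individuals and the full group.

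The most familiar join is the Euclidean plane. One agent measures $x$, another measures $y$, and together they locate $(x,y)$ in an open rectangle. Is there a McKinsey–Tarski theorem for such groups? Can their laws be axiomatized at all?

In this paper we show that the answer depends on what is measured. For individuals and the full group, the logic of *independent observers* has a finite axiomatization and is decidable. It is complete for rational measurements and for streams of natural numbers. For real measurements, *there is no recursive axiomatization*: the logic is $\Pi^1_1$-complete, already for two agents. Individual knowledge alone remains decidable on these models, so it is the pooling of evidence that makes the difference. The reason is that a formula about group knowledge can say that a loop in a finite complex is contractible.

Joins of topologies induced by variables also appear in the dependence logics of Baltag and van Benthem [1]. They differ from the *horizontal and vertical* topologies on a product [6,10], for which Kremer separated the logics of $\mathbb Q^2$ and $\mathbb R^2$ [12]. Those topologies are finer than the product topology and their join is discrete, so they give no non-trivial virtual group knowledge. Undecidability over Euclidean spaces is known for languages with connectedness predicates [11], whereas Euclidean interior with the universal modality is decidable [18]. Our lower bounds use only knowledge operators. The idea of obtaining undecidability from contractibility comes from distributed computing [7,8].

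Section 2 introduces measurement models. Section 3 states the results and outlines their proofs, and Section 4 closes with an open question. The Appendix gives the proofs in full.

## 2 Topological Knowledge and Measurement

We first recall the semantics of [5], and then single out the models in which evidence comes from measurement.

**Topological prerequisites.** All spaces are non-empty. A map $f$ is *interior* if it is continuous and open. In that case $f^{-1}$ commutes with the interior operator and preserves density. A preorder carries the topology of its up-sets, and we write ${\uparrow}z=\{w\mid z\le w\}$.

A space is *dense-in-itself* if it has no isolated points. We use *zero-dimensional* to mean separable and metrizable with a basis of clopen sets. In such a space, every open cover is refined by a partition into clopen sets. Examples are $\mathbb Q$, the Cantor space $2^{\mathbb N}$ and the Baire space $\mathbb N^{\mathbb N}$.

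### 2.1 Group Evidence and Group Knowledge

Fix countably infinitely many atoms and a set of agents $A=\{1,\dots,n\}$, with $n\ge2$. A *group* is a non-empty set $I\subseteq A$.

**Definition 1 (Topo-E-Models [5]).** A *frame* is a set $X$ equipped, for each agent $i$, with a topology $\tau_i$ (her soft evidence) and a partition $\Pi_i\subseteq\tau_i$ (her hard evidence). A *topo-e-model* adds a valuation $[\![p]\!]\subseteq X$ of the atoms.

For a group $I$, let $\tau_I$ be the topology generated by $\bigcup_{i\in I}\tau_i$, with interior $Int_I$ and closure $Cl_I$. Let $\Pi_I(x)=\bigcap_{i\in I}\Pi_i(x)$. Hard evidence, soft evidence, belief and knowledge are the operators

$$[\forall]_I(P)=\{x\mid \Pi_I(x)\subseteq P\},\qquad \Box_I(P)=Int_I(P),$$

$$B_I(P)=[\forall]_I(Cl_I(Int_I(P))),\qquad K_I(P)=\Box_I(P)\cap B_I(P).$$

The duals of $[\forall]_I,\Box_I,K_I$ are $\langle\exists\rangle_I,\Diamond_I,\langle K_I\rangle$. Belief is definable from knowledge, by $B_I=\langle K_I\rangle K_I$.

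### 2.2 Observers

**Definition 2 (Measurement Frames).** Let $X_1,\dots,X_n$ be spaces. A *measurement frame* is a frame on a non-empty set $X\subseteq X_1\times\dots\times X_n$ in which $\tau_i$ is induced by the projection $\pi_i:X\to X_i$. It is a *product frame* if $X$ is the whole product and $\Pi_i=\{X\}$ for all $i$.

Product frames describe *independent observers*: every combination of values is possible. We denote such a frame by its underlying space. In a product frame, $\tau_A$ is the product topology, and all the $[\forall]_I$ coincide with the universal modality $[\forall]$.

**Example 3.** In $\mathbb R^2$, Alice measures the temperature $x$ in her room and Bob the temperature $y$ in his. Neither ever has evidence that $x\ne y$. Together they know this wherever it is true, since $\{(x,y)\mid x\ne y\}$ is open and dense. They can also have joint evidence that $x<y$. But they never know it, because that evidence conflicts with other joint evidence.

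**Lemma 4.** In a product frame:

- (a) $K_I(P)=Int_I(P)$ if this set is dense, and $K_I(P)=\emptyset$ otherwise. Dually, $\langle K_I\rangle(P)=Cl_I(P)$ if $P$ is nowhere dense for $\tau_I$, and $\langle K_I\rangle(P)=X$ otherwise.
- (b) If $J\subseteq I$, then $K_J(P)\subseteq K_I(P)$.
- (c) $K_1(K_2(P))=[\forall](P)$.

*Proof.* Part (a) restates the definition. Part (b) holds because projections are open, so a dense open set of $\tau_J$ is dense for $\tau_I$. For (c), clearly $K_1(K_2(X))=X$. If $K_1(K_2(P))\neq\emptyset$, then the $\tau_2$-open set $K_2(P)$ contains a non-empty $\tau_1$-open set. Hence $K_2(P)=X$, and so $P=X$. ∎

Thus Group Monotonicity, which fails in general [5], holds for independent observers.

## 3 Logics and Axiomatizations

**Definition 5 (Languages [5]).** The language $\mathcal L_{\Box[\forall]_I}$ adds the modalities $\Box_I$ and $[\forall]_I$, for all groups $I$, to propositional logic. The language $\mathcal L_{KB_I}$ adds the modalities $K_I$ instead, with $B_I$ as an abbreviation. The *restricted languages* $\mathcal L_{\Box[\forall]_{i,A}}$ and $\mathcal L_{KB_{i,A}}$ allow only indices $\alpha\in A\cup\{A\}$. Modalities denote the corresponding operators.

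Each knowledge language translates into the corresponding evidence language. The *logic* of a frame, or of a class of frames, is the set of formulas true at all states under all valuations.

### 3.1 Correlated Observers

When the measured quantities may be arbitrarily correlated, measurement imposes no new laws.

**Proposition 6.** There is a measurement frame on a subset of $\mathbb Q^n$, with $\Pi_i$ determined by the integer part of the $i$-th coordinate, whose logic in each of the four languages is the logic of all frames.

### 3.2 The Logic of Independent Observers

**Theorem 7.** The systems $\mathbf{Ind}_\Box$ and $\mathbf{Ind}_K$ of Table 1 are sound and complete for the class of product frames, in $\mathcal L_{\Box[\forall]_{i,A}}$ and $\mathcal L_{KB_{i,A}}$ respectively. Both logics are decidable.

| Name | Axioms and rules |
|---|---|
| Basic systems | $\mathsf{S5}$ for $[\forall]$, and $\mathsf{S4}$ for each $\Box_\alpha$ |
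| Inclusion | $[\forall]\varphi\to\Box_i\varphi$ |
| Monotonicity | $\Box_i\varphi\to\Box_A\varphi$ |
| Global Independence | $\bigwedge_{i\in A}\langle\exists\rangle\theta_i\to\langle\exists\rangle\bigwedge_{i\in A}\theta_i$ |
| Local Independence | $\bigwedge_{i\in A}\Diamond_i\theta_i\to\Diamond_A\bigwedge_{i\in A}\theta_i$ |
| Directedness (only in $\mathbf{Ind}_K$) | $\langle\exists\rangle K_A\varphi\to[\forall]\langle K_A\rangle\varphi$ |

**Table 1.** Each $\theta_i$ has the form $\Box_i\varphi_i\wedge\neg\Box_i\psi_i$, and all the $[\forall]_\alpha$ are written $[\forall]$. In $\mathbf{Ind}_K$, read $K_\alpha$ for $\Box_\alpha$ and $K_1K_2$ for $[\forall]$ throughout.

A formula $\theta_i$ depends only on the quantity that agent $i$ measures. Global Independence says that separately possible conditions of this kind are jointly possible. Local Independence says that if no agent's true evidence excludes her own condition, then the group's true evidence does not exclude their conjunction.

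**Theorem 8 (McKinsey–Tarski for Independent Observers).** Let $X_1,\dots,X_n$ be zero-dimensional and dense-in-itself. Each of $\mathbf{Ind}_\Box$ and $\mathbf{Ind}_K$ is complete for $X_1\times\dots\times X_n$ if and only if at least two factors are non-compact.

So both systems are complete for $\mathbb Q^n$ and for $(\mathbb N^{\mathbb N})^n$. The restriction to individuals and the full group is essential for decidability.

**Proposition 9.** Let $n\ge3$. If a class of product frames contains a product of dense-in-itself metrizable spaces, then its $\mathcal L_{KB_I}$-logic is undecidable.

### 3.3 The Logic of Real-Valued Measurement

We come to the main result. Hardness is always with respect to many-one reductions.

**Theorem 10.** For every $n\ge2$, the logic of $\mathbb R^n$ is $\Pi^1_1$-complete in each of the four languages. In particular, it is not recursively axiomatizable.

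The failure of axiomatizability persists for tame propositions, and for many other spaces of values.

**Theorem 11.** In each of the four languages:

- (a) The set of formulas valid on $\mathbb R^n$ under all *semialgebraic* valuations is $\Pi^0_1$-complete.
- (b) If two factors of a product frame are path-connected metrizable spaces with more than one point, then its logic is $\Pi^0_1$-hard.

Hence none of these sets is recursively enumerable.

**The role of evidence-sharing.** The dynamic modality $[\mathsf{share}_A]$ of [5] evaluates a formula after every $\tau_i$ and $\Pi_i$ has been replaced by $\tau_A$ and $\Pi_A$.

**Proposition 12.** The logic of $\mathbb R^n$ in the language with only $K_1,\dots,K_n$ is decidable. After adding $[\mathsf{share}_A]$, it is $\Pi^1_1$-complete.

### 3.4 Proofs of Completeness and Non-Axiomatizability

For Theorems 7 and 8 we pass through relational *pseudo-models*. We make the canonical pseudo-model finite while preserving independence, by adapting Visser's layered bisimulations [20] to cope with clusters. A lifting lemma then represents every finite pseudo-model on the given product. That lemma combines the dissection method of [14] with the idea of zero-dimensional selection [15].

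For Theorems 10 and 11, the obstacle is that knowledge acts as interior only around nowhere dense sets. We therefore work on a nowhere dense *grid* of horizontal and vertical lines, whose points are labelled by the vertices of a finite complex. The lines may accumulate, and the language cannot tell left from right. Even so, connectedness and compactness force the labels around every rectangle to trace a contractible loop. This encodes the word problem for groups.

To reach $\Pi^1_1$, we assign winding numbers to the lines. Using Higman's embedding theorem, we make the label at a crossing report a prescribed computable relation between the two winding numbers. Two further formulas then demand an infinite branch through a computable tree.

## 4 Conclusion

For one agent's fallible knowledge, the rationals and the reals have the same logic. For the virtual knowledge of two independent observers, the first logic is finitely axiomatizable and decidable, and the second is $\Pi^1_1$-complete. The systems of [5] remain exactly right for arbitrarily correlated measurements. But no effective extension of them captures the laws of two agents who measure independent real quantities and pool their evidence.

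Our results leave out observers of *binary* data streams. By Theorem 8, compactness gives them additional laws, while our non-axiomatizability proofs need connectedness.

**Open Question.** Is the $\mathcal L_{KB_{i,A}}$-logic of $(2^{\mathbb N})^n$ decidable?

## A Appendix: Proofs

### A.1 Proof of Completeness for Correlated Observers (Proposition 6)

A *relational evidence model* has preorders $\le_i$ contained in equivalence relations $\sim_i$. It interprets $\Box_I$ and $[\forall]_I$ by the intersections $\le_I$ and $\sim_I$. By [5, Appendix], every formula satisfiable in a topo-e-model is satisfiable in a countable model of this kind, namely the unravelling of a finite structure. Let $Z$ be a disjoint union of such models, one for each satisfiable formula.

Every countable preorder $S$ is an interior image of $\mathbb Q$. To see this, let $Y$ be the space of eventually constant, weakly increasing sequences in $S$, with basic open sets given by initial segments. Send each sequence to its eventual value. The basic set of a segment ending in $s$ is mapped onto ${\uparrow}s$, so this is an interior surjection. Finally, $Y\times\mathbb Q$ is countable, metrizable and dense-in-itself, hence homeomorphic to $\mathbb Q$ by Sierpiński's theorem.

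Let $X_i=\bigcup_{k\in\mathbb N}\mathbb Q\cap(k,k+1)$. Choose an interior map $u_i:X_i\to(Z,\le_i)$ taking the $k$-th interval onto the $k$-th $\sim_i$-class. Put $X=\{x\mid u_1(x_1)=\dots=u_n(x_n)\}$, and let $f(x)$ be the common value. For all $U_i\subseteq X_i$,

$$f(\{x\in X\mid x_i\in U_i\text{ for all }i\in I\})=\bigcap_{i\in I}u_i(U_i).$$

So $f$ is onto, is open from $\tau_I$ to $\le_I$, and maps $\Pi_I(x)$ onto the $\sim_I$-class of $f(x)$. It is continuous for each agent, hence for each group. Pulling back the valuation therefore preserves the truth of all formulas. ∎

### A.2 Proof of Completeness and Decidability for Independent Observers (Theorems 7 and 8)

**Soundness.** In a product frame, $[\![\theta_i]\!]=\pi_i^{-1}(S_i)$ for some $S_i\subseteq X_i$. A product of non-empty sets is non-empty, and the closure of a product is the product of the closures. This gives the two independence axioms of $\mathbf{Ind}_\Box$, and Global Independence for $\mathbf{Ind}_K$.

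In $\mathbf{Ind}_K$, the set $S_i$ is either nowhere dense or open and dense. So $\langle K_i\rangle[\![\theta_i]\!]=Cl_i[\![\theta_i]\!]$, and Local Independence follows from $Cl_A(P)\subseteq\langle K_A\rangle(P)$. The other axioms follow from Lemma 4 and the fact that dense open sets, together with $\emptyset$, form a topology.

**Definition 13 (Pseudo-Models).** A *pseudo-model* is a non-empty set $Z$ with a valuation and preorders $\le_i,\le_A$, where ${\le_A}\subseteq{\le_i}$ for all $i$. Writing $\equiv_i$ for the symmetric part of $\le_i$, we require:

- **(G)** For all $z_1,\dots,z_n$ there is $z$ with $z\equiv_i z_i$ for all $i$.
- **(L)** If $z\le_i w$ for all $i$, then there is $z'\ge_A z$ with $z'\equiv_i w$ for all $i$.

It is *directed* if any two states have a common $\le_A$-successor. Both $\Box_\alpha$ and $K_\alpha$ are read as the Kripke modality for $\le_\alpha$, and $[\forall]$ as the universal modality.

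We treat the two systems together, writing $\Box_\alpha$ for either primitive modality.

**Lemma 14.** Every $\mathbf{Ind}_\Box$-consistent formula is satisfiable in a pseudo-model. Every $\mathbf{Ind}_K$-consistent formula is satisfiable in a directed one.

*Proof.* In the canonical model, let $Z$ be the $[\forall]$-class of a maximally consistent set containing the formula. By Inclusion and Monotonicity, $Z$ is a generated submodel and ${\le_A}\subseteq{\le_i}$.

Let $\Theta_i(w)$ consist of the formulas $\Box_i\varphi\wedge\neg\Box_i\psi$ in $w$. This set is non-empty. It is closed under conjunction up to equivalence, since $\mathsf{S4}$ proves $(\Box\psi\vee\Box\psi')\leftrightarrow\Box(\Box\psi\vee\Box\psi')$. Moreover, $\Theta_i(w)\subseteq z$ implies $z\equiv_i w$.

If $z\le_i w$ for all $i$, then Local Independence makes $\{\varphi\mid\Box_A\varphi\in z\}\cup\bigcup_i\Theta_i(w)$ consistent. This gives (L). Likewise, Global Independence makes $\{\varphi\mid[\forall]\varphi\in z_1\}\cup\bigcup_i\Theta_i(z_i)$ consistent, which gives (G).

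Finally, in the case of $\mathbf{Ind}_K$, suppose $z,w$ had no common $\le_A$-successor. Then $K_A\varphi\in z$ and $K_A\neg\varphi\in w$ for some $\varphi$, contradicting Directedness. ∎

**Lemma 15 (Finite Pseudo-Models).** A formula satisfiable in a (directed) pseudo-model is satisfiable in a finite (directed) one, of computably bounded size.

*Proof.* Let $Z$ be the pseudo-model, $\Sigma$ the set of subformulas, and $t(z)$ the set of those true at $z$. For $t\subseteq\Sigma$, let $t^\alpha$ consist of its members of the form $\Box_\alpha\psi$. Put $k(t)=3(|\Sigma^A|-|t^A|)$ and $N=3|\Sigma^A|+2$.

*Layers.* Define preorders $\preceq_i^k$, with symmetric parts $\approx_i^k$, as follows:

- $z\preceq_i^0w$ iff $t(z)^i\subseteq t(w)^i$.
- $z\preceq_i^{k+1}w$ iff for each $w'\ge_i w$ there is $z'\ge_i z$ with $z'\approx_i^kw'$.

Then ${\le_i}\subseteq{\preceq_i^{k+1}}\subseteq{\preceq_i^k}$, and $\approx_i^k$ has a finite, computably bounded number of classes. Omitting the index $i$ means intersecting over all agents. Applying the definition for each $i$, then (G), then (L), we obtain

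$$z\preceq^{k+1}w\quad\Longrightarrow\quad z'\approx^k w\ \text{ for some } z'\ge_A z.\tag{1}$$

Call $z$ *stable* if every $w\ge_Az$ with $t(w)^A=t(z)^A$ satisfies $w\approx^{k(t(z))}z$. Every such $w$ is then stable too. Every $z$ has a stable successor $z^*\ge_A z$ with $t(z^*)^A=t(z)^A$: among the successors satisfying this equation, take one that is $\preceq^{k(t(z))}$-maximal.

*The finite structure.* Write $[x]$ for the $\approx^N$-class of $x$. Let $Z'$ consist of the pairs $([x],t)$ for which there are *witnesses* $z_0,z\in Z$ such that, with $k=k(t)$,

$$t(z)=t,\qquad t(z_0)^A=t^A,\qquad z_0\preceq^{k+2}x,$$

and either **(i)** $z\approx^{k+1}x$, or **(ii)** $z\approx^kx$ and $z$ is stable. Taking $z_0=z=w$ shows that

$$w\approx^{k(t(w))+2}x\quad\Longrightarrow\quad([x],t(w))\in Z'.\tag{2}$$

Put $([x],t)\le_i([y],s)$ iff $x\preceq_i^Ny$. Put $([x],t)\le_A([y],s)$ iff $x\preceq^Ny$ and $t^A\subseteq s^A$. An atom holds at $([x],t)$ iff it belongs to $t$.

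Condition (G) follows from (G) in $Z$ and (2). For (L), let $([x],t)\in Z'$ and $x\preceq^Ny$. Then $z_0\preceq^{k+2}y$, so (1) gives $w\ge_Az_0$ with $w\approx^{k+1}y$. If $t(w)^A=t^A$, then $z_0,w$ witness $([y],t(w))\in Z'$. Otherwise $k(t(w))\le k-3$, and (2) gives the same conclusion. This pair is the required successor.

If $Z$ is directed, take a $\le_A$-upper bound $x$ of representatives of all $\approx^N$-classes and of all sets $t(z)$. Then $([x],t(x))$ lies above every state of $Z'$.

*Truth.* We show by induction that a formula of $\Sigma$ holds at $([x],t)$ iff it belongs to $t$. The Boolean cases are immediate. Note that $t^i=t(x)^i$, and that all sets $t(z)$ contain the same $[\forall]$-formulas. So a modal formula in $t$ belongs to every relevant successor, and its argument does too, by reflexivity in $Z$.

If $\Box_i\psi$ or $[\forall]\psi$ is in $\Sigma\setminus t$, then it fails at $x$. A refuting state $w\in Z$ gives the refuting successor $([w],t(w))$.

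Now let $\Box_A\psi\in\Sigma\setminus t$, so that $k\ge3$. In case (i), take $z^*\ge_A z$ as above. Since $x\preceq^{k+1}z^*$, (1) gives $y\ge_Ax$ with $y\approx^kz^*$. The pair $([y],t(z^*))$ has witnesses $z_0,z^*$ of kind (ii). It is a $\le_A$-successor of $([x],t)$ and still omits $\Box_A\psi$. So we may assume case (ii).

Choose $w\ge_Az$ refuting $\psi$. If $t(w)^A=t^A$, then $w$ is stable and $w\approx^kx$, so $([x],t(w))$ is a refuting successor. Otherwise, apply (1) to $x\preceq^kw$ to get $y\ge_Ax$ with $y\approx^{k-1}w$. Since $k(t(w))+2\le k-1$, the pair $([y],t(w))$ is a refuting successor by (2). ∎

**Lemma 16 (Lifting).** Let $\rho:Z\to W$ be an interior surjection from a finite preorder to a finite poset. Let $Y$ be zero-dimensional, and let $u:Y\to W$ be an interior map whose fibres have no isolated points. Let $E\subseteq Y$ be closed and discrete. Then every $f_0:E\to Z$ with $\rho f_0=u|_E$ extends to an interior map $f:Y\to Z$ with $\rho f=u$.

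*Proof.* Fix a metric. A *cell* is a clopen set $U$ with a chosen *centre* $y\in U$ such that $u(U)\subseteq{\uparrow}u(y)$.

Every clopen set can be partitioned into cells of diameter less than a given $\varepsilon$, with a given closed discrete subset among the centres. First partition it into small clopen sets, each containing at most one prescribed point, and split off a cell around each such point. For a remaining piece $V$, take $w$ minimal in $u(V)$. The closed set $V\cap u^{-1}(w)$ lies in the open set $V\cap u^{-1}({\uparrow}w)$. A clopen set between the two is a cell. Remove it and continue, by induction on $|u(V)|$.

We construct successively finer partitions into cells, with diameters tending to $0$. A cell with centre $y$ receives a *label* in $\rho^{-1}(u(y))$. In the first partition, each $y\in E$ is a centre with label $f_0(y)$.

To refine a cell $U$ with centre $y$ and label $z$, note that $u(U)={\uparrow}u(y)$. Also, each fibre meeting $U$ meets it in an infinite set. So we can choose distinct points $y_{z'}\in U\cap u^{-1}(\rho(z'))$ for all $z'\ge z$, with $y_z=y$. Partition $U$ with these points among the centres, and give the cell of $y_{z'}$ the label $z'$. Give every other new cell a label above $z$, which is possible because $\rho$ is open.

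For $y\in Y$, the cells containing $y$ form a neighbourhood basis, with labels $z_0\le z_1\le\cdots$. Let $f(y)$ be a label occurring infinitely often in this sequence. A centre keeps its label forever. Hence $f$ extends $f_0$, and it maps each cell with label $z$ onto ${\uparrow}z$. So $f$ is open and continuous.

All sufficiently small cells around $y$ lie in $u^{-1}({\uparrow}u(y))$. Their centres $y'$ satisfy $u(y)\le u(y')\le u(y)$, and therefore $\rho f(y)=u(y)$. ∎

Taking $W$ to be a point, we see that every zero-dimensional dense-in-itself space has an interior map onto every finite preorder.

**Lemma 17 (Representation).** Let $X$ be a product of $n$ zero-dimensional dense-in-itself spaces, at least two of them non-compact. For every finite pseudo-model $Z$ there is a surjection $f:X\to Z$ that is interior from $\tau_\alpha$ to $\le_\alpha$ for every $\alpha\in A\cup\{A\}$.

*Proof.* Let $W_i$ be the poset $Z/{\equiv_i}$, with quotient map $\rho_i$. By (G) and (L), the map $\rho=(\rho_1,\dots,\rho_n)$ is an interior surjection from $(Z,\le_A)$ onto $W=\prod_iW_i$.

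Partition each non-compact factor $X_j$ into infinitely many non-empty clopen pieces $X_{j,k}$, $k\in\mathbb N$. Regard each compact factor as one piece. Map each piece of $X_i$ by an interior map onto $W_i\times\{0,1\}$, preordered by the first coordinate, and then project to $W_i$. This defines an interior map $u_i:X_i\to W_i$. Because of the doubling, its fibres have no isolated points. The map $u=\prod_iu_i$ has the same two properties.

Enumerate the triples $(i,U,z)$ with $U$ in a fixed countable basis of $X_i$ and $\rho_i(z)\in u_i(U)$. For the $k$-th triple, choose $j\ne i$ with $X_j$ non-compact. Then choose a new point $y^k\in u^{-1}(\rho(z))$ with $y^k_i\in U$ and $y_j^k\in X_{j,k}$, and put $f_0(y^k)=z$.

A product of pieces contains at most $n$ of the points $y^k$, so they form a closed discrete set. Lemma 16 gives an extension $f$ that is interior for $\tau_A$. Since $\rho_if=u_i\pi_i$, it is continuous for $\tau_i$. For basic $U$ we have

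$$f(\pi_i^{-1}(U))=\rho_i^{-1}(u_i(U)).$$

Hence $f$ is open for $\tau_i$, and it is onto. ∎

**Proof of Theorems 7 and 8.** By Lemmas 14 and 15, a consistent formula has a finite pseudo-model $Z$. Pull its valuation back along the map $f$ of Lemma 17. This preserves the truth of evidence formulas.

For $\mathbf{Ind}_K$ we can take $Z$ directed. Then every non-empty $\le_\alpha$-up-set is dense, and so is its preimage. Thus $K_\alpha(f^{-1}(P))=Int_\alpha(f^{-1}(P))$ for all $P\subseteq Z$, and knowledge formulas are preserved too.

This proves completeness in both theorems. It also shows that satisfiability is decided by inspecting the (directed) pseudo-models up to the bound of Lemma 15.

Finally, suppose that all factors except possibly one, say $X_1$, are compact. Then $\pi_1$ is a closed map. So every point of $Cl_1(P)$ has the same first coordinate as some point of $Cl_A(P)$. By Lemma 4(a), the formula

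$$\langle\exists\rangle K_1\neg p\ \wedge\ \langle\exists\rangle(\langle K_1\rangle p\wedge\langle K_1\rangle q)\ \to\ \langle\exists\rangle(\langle K_A\rangle p\wedge\langle K_1\rangle q)$$

is valid. It fails on $\mathbb Q^n$ when $p$ says that $(x_1,x_2)=(1/k,k)$ for some integer $k\ge1$, and $q$ says that $x_1=0$. By soundness, neither system proves it. ∎

### A.3 Proof of Undecidability for Arbitrary Subgroups (Proposition 9)

Formulas of $\mathsf{S5}^3$ are built from atoms with $\neg,\wedge,\exists_1,\exists_2,\exists_3$. They are evaluated on a product of three sets, with $\exists_i$ quantifying over the $i$-th coordinate. Their satisfiability problem is undecidable [13]. By Löwenheim–Skolem and duplication of elements, it suffices to evaluate them on $\mathbb N^3$.

Take fresh atoms $q_1,q_2,q_3$, and put $\eta=\bigwedge_{i\le3}\langle\exists\rangle K_iq_i$ and $\nu=\bigwedge_{i\le3}\neg K_iq_i$. If $\eta$ holds, then $\nu$ defines the cylinder over a product $N=N_1\times N_2\times N_3$ of closed nowhere dense sets. For groups $I\subseteq\{1,2,3\}$, put

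$$\blacklozenge_I\psi=\nu\wedge\langle K_I\rangle(\nu\wedge\psi),\qquad\blacksquare\psi=\nu\wedge\neg\blacklozenge_{\{1,2,3\}}\neg\psi.$$

By Lemma 4(a), these are closure and interior relative to that cylinder. Define

$$p^\circ=\blacksquare p,\quad(\neg\psi)^\circ=\nu\wedge\neg\psi^\circ,\quad(\psi\wedge\chi)^\circ=\psi^\circ\wedge\chi^\circ,\quad(\exists_i\psi)^\circ=\blacklozenge_{\{1,2,3\}\setminus\{i\}}\blacksquare\psi^\circ.$$

Each $\psi^\circ$ depends only on the first three coordinates. It defines a Boolean combination of open subsets of $N$, so its boundary in $N$ is nowhere dense. We claim that $\psi$ is satisfiable iff $\eta\wedge\blacksquare\psi^\circ$ is satisfiable in the given class.

From left to right, use the product of dense-in-itself metrizable spaces. Let $N_i$ be a convergent sequence of distinct points together with its limit. Identify $\mathbb N^3$ with the isolated points of $N$, and copy the valuation. The isolated points are dense in each $N_i$, so by induction every $\chi^\circ$ agrees with $\chi$ on $\mathbb N^3$.

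Conversely, assign a non-empty open set $U_{i,k}\subseteq N_i$ to each $i\le3$ and $k\in\mathbb N$. Say that $(k_1,k_2,k_3)$ *forces* $\chi$ if $\prod_iU_{i,k_i}\subseteq[\![\chi^\circ]\!]$. Initially, let $(0,0,0)$ force $\psi$, and let $U_{i,k}=N_i$ for $k>0$. In countably many steps, perform each of the following tasks infinitely often, for every triple and formula.

- Shrink the three sets so that the triple forces $\chi$ or $\neg\chi$. This is possible because the boundary of $[\![\chi^\circ]\!]$ is nowhere dense.
- If the triple forces $\exists_1\chi$, then $U_{2,k_2}\times U_{3,k_3}$ meets the projection of the open set $[\![\blacksquare\chi^\circ]\!]$. Take an unused index $k'$ and shrink the sets so that $(k',k_2,k_3)$ forces $\chi$. Treat $\exists_2$ and $\exists_3$ likewise.

Forcing persists under shrinking. Also, if $(k',k_2,k_3)$ forces $\chi$, then every $(k_1,k_2,k_3)$ forces $\exists_1\chi$. Make each atom true at the triples that eventually force it. By induction, every formula is true exactly where it is eventually forced. So $\psi$ is satisfiable. ∎

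### A.4 Labelled Grids

Fix a finitely presented group $G$. A *pattern* is a finite graph $\Lambda$, with loops allowed, whose oriented edges are labelled by words in the generators of $G$. It comes with four subgraphs $V_0,V_1,H_0,H_1$ such that $V_0\cap V_1=H_0\cap H_1=\emptyset$. The *value* of a path is the product of its labels in $G$, inverting the labels of edges traversed backwards.

**Lemma 18.** From a pattern $\Lambda$ one can compute a finite simplicial complex $\Delta$, containing a subdivision of $\Lambda$, such that:

- (a) A closed path of $\Lambda$ is contractible in $\Delta$ iff its value is $1$.
- (b) Two vertices of the subdivided $V_j$ that are adjacent in $\Delta$ are adjacent in $V_j$, and likewise for $H_j$.
- (c) Every closed edge path of length at most $8$ in $\Delta$ is contractible.

*Proof.* The labels define a map from $\Lambda$ to the presentation complex of $G$. Its mapping cylinder is a finite two-dimensional complex of polygons. It deformation retracts onto the presentation complex, which gives (a). Two barycentric subdivisions make it a simplicial complex $\Delta_0$. Obtain $\Delta$ by eight further barycentric subdivisions. Already the first of these ensures (b).

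In the maximum metric on the barycentric coordinates of $\Delta_0$, a path as in (c) has diameter at most $8(2/3)^8<1/3$. Its starting point has a coordinate of at least $1/3$. So the path lies in an open star of $\Delta_0$, which is contractible. ∎

We use two elementary facts about the open stars $St(v)$ of $\Delta$. If two stars meet, their vertices are equal or adjacent. If $St(v)$ meets a subcomplex, then $v$ belongs to that subcomplex.

**Definition 19 (Grids).** A *grid* for $\Lambda$ on $X_1\times X_2$ consists of closed sets $C\subseteq X_1$ and $D\subseteq X_2$, non-empty closed subsets $C_0,C_1\subseteq C$ and $D_0,D_1\subseteq D$, and a labelling $\ell$ of $\Gamma=(C\times X_2)\cup(X_1\times D)$ by vertices of $\Delta$. We require:

- **(g1)** The restrictions of $\ell$ to $C\times D$ and to $\Gamma\setminus(C\times D)$ are locally constant.
- **(g2)** Each $z\in\Gamma$ has a neighbourhood in $\Gamma$ whose labels are all equal or adjacent to $\ell(z)$.
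- **(g3)** $\ell(C_j\times X_2)\subseteq V_j$ and $\ell(X_1\times D_j)\subseteq H_j$, for $j=0,1$.

The grid is *thin* if $C$ and $D$ are nowhere dense.

Take atoms $c,c_0,c_1,d,d_0,d_1$, and an atom $p_v$ for each vertex $v$ of $\Delta$. Let $\mathsf{Grid}_\Lambda$ be the conjunction of $\langle\exists\rangle c_j$ and $\langle\exists\rangle d_j$, for $j=0,1$, with the following formulas, each prefixed by $[\forall]$:

1. $\langle K_1\rangle q\to q$ for $q\in\{c,c_0,c_1\}$, and $\langle K_2\rangle q\to q$ for $q\in\{d,d_0,d_1\}$.
2. $(c\vee d)\leftrightarrow\bigvee_vp_v$, and $\neg(p_v\wedge p_w)$ for $v\ne w$.
3. $(\xi\wedge p_v)\to K_A(\xi\to p_v)$, where $\xi$ is $c\wedge d$ or $\neg(c\leftrightarrow d)$.
4. $p_v\to K_A\neg p_w$, for distinct non-adjacent $v,w$.
5. $c_j\to(c\wedge\bigvee_{v\in V_j}p_v)$ and $d_j\to(d\wedge\bigvee_{v\in H_j}p_v)$.

Writing $[\forall]$ as $K_1K_2$, this is a formula of $\mathcal L_{KB_{i,A}}$, computable from $\Lambda$.

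**Lemma 20.** In a model of $\mathsf{Grid}_\Lambda$ on a product frame, fixing the coordinates $3,\dots,n$ yields a grid on $X_1\times X_2$. If $X_3,\dots,X_n$ are connected, this grid does not depend on the fixed values. Conversely, every thin grid yields a model of $\mathsf{Grid}_\Lambda$.

*Proof.* Clause 1 makes the six atoms cylinders over closed sets, and clause 2 defines $\ell$. Since $K_A(P)\subseteq Int_A(P)$, clauses 3–5 give the remaining conditions. Clause 3 also makes the labels locally constant in the other coordinates, which gives the second claim.

For the converse, interpret the atoms by the corresponding cylinders. Clause 1 holds by thinness and Lemma 4(a). Every argument of $K_A$ is true on the dense open set defined by $\neg c\wedge\neg d$. So $K_A$ acts on it as interior, and the other clauses follow from Definition 19. ∎

**Lemma 21 (Rectangles).** Let a grid be given on a product of two real intervals. To each oriented horizontal or vertical segment $[z,z']\subseteq\Gamma$ one can assign a homotopy class of paths in $\Delta$ from $\ell(z)$ to $\ell(z')$, compatibly with concatenation and reversal, so that:

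- (a) A vertical segment over a point of $C_j$ is represented by a path in $V_j$. A horizontal segment at a height in $D_j$ is represented by a path in $H_j$.
- (b) If $z'$ is sufficiently close to $z$ and $\ell(z')=\ell(z)$, then the class is trivial.
- (c) The boundary of every rectangle with corners in $C\times D$ has trivial class.

*Proof.* Call a segment *small* if all its labels are equal or adjacent to a single vertex. By (g2) and Cousin's lemma, every segment has a subdivision in which each piece lies in the (g2)-neighbourhood of one of its own endpoints. These pieces are small.

Given any subdivision into small pieces, join the labels of consecutive subdivision points by edge paths of length at most $2$. Changing one such path, or inserting a subdivision point, changes the result by a closed path of length at most $6$. By Lemma 18(c), and passing to common refinements, the homotopy class is well defined. It clearly respects concatenation and reversal.

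In the particular subdivision above, consecutive labels are equal or adjacent. So (g3) and Lemma 18(b) give (a). For (b), the whole segment is small.

For (c), let the rectangle be $R=[x,x']\times[y,y']$. Let $\delta$ be a Lebesgue number for the cover of the compact set $\Gamma\cap R$ by (g2)-neighbourhoods. Cut $[x,x']$ into finitely many closed intervals of length less than $\delta$. In each one that meets $C$, select the least and the greatest point of $C$. Two consecutive selected points are then either less than $\delta$ apart, or have no point of $C$ between them. Do the same for $D$.

This divides $R$ into finitely many rectangles with sides in $\Gamma$. Every side is small. For sides shorter than $\delta$ this is clear. The interior of any other side is a connected subset of $\Gamma\setminus(C\times D)$. It has a constant label by (g1), and the labels of its endpoints are equal or adjacent to that label by (g2).

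Each of these rectangles therefore has a boundary represented by a closed path of length at most $8$, which is contractible. The boundary class of $R$ is a product of conjugates of their classes, so it is trivial. ∎

### A.5 Proof of Non-Axiomatizability (Theorem 11)

By the Novikov–Boone theorem, some finitely presented group $G$ has a $\Sigma^0_1$-complete word problem [17, Ch. 12]. For a word $w$, let $\Lambda_w$ be a cycle of four edges $H_0,V_1,H_1,V_0$, the first labelled $w$ and the others labelled $1$. Rename the agents so that the two factors in (b) are $X_1$ and $X_2$. We show that

$$\mathsf{Grid}_{\Lambda_w}\text{ is satisfiable on the frame}\iff w=1\text{ in }G.$$

**From left to right.** Lemma 20 gives a grid on $X_1\times X_2$. Choose a path in $X_1$ from $C_0$ to $C_1$, and a path in $X_2$ from $D_0$ to $D_1$. Pulling back along their product gives a grid on $[0,1]^2$. By (g3), the corners of the square are labelled by the four vertices of $\Lambda_w$. By Lemma 21(a), its boundary represents the cycle $\Lambda_w$. Hence $w=1$, by Lemmas 21(c) and 18(a).

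**From right to left.** If $w=1$, there is a continuous map $\Phi:[0,1]^2\to\Delta$ sending the left, right, bottom and top sides into $V_0,V_1,H_0,H_1$. By compactness, we can choose $M$ so large that each point $z\in\{0,1/M,\dots,1\}^2$ has a vertex $\lambda(z)$ with the following property: $\Phi$ maps the closed ball of radius $1/M$ around $z$, in the maximum metric, into $St(\lambda(z))$. Neighbouring lattice points, including diagonal neighbours, then have equal or adjacent labels. Points on the sides have labels in the corresponding subgraphs.

Take continuous surjections $u_i:X_i\to[0,1]$ for $i=1,2$, and put $r_i=\lfloor Mu_i\rfloor/M$. Let $C$ be the union of the boundaries of the closed sets $u_1^{-1}(k/M)$, for $0\le k\le M$. Let $C_j$ be the boundary of $u_1^{-1}(j)$. These sets are closed and nowhere dense, and they are non-empty by connectedness. Define $D$ and $D_j$ from $u_2$ in the same way, and put $\ell(x,y)=\lambda(r_1(x),r_2(y))$.

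The restrictions of $r_1$ to $C$ and to its complement are locally constant, and likewise for $r_2$ and $D$. This gives (g1). Near any point, $r_i$ differs from its value at that point by at most $1/M$, which gives (g2). Condition (g3) holds by construction. So we have a thin grid, and Lemma 20 applies. This proves (b).

**Semialgebraic valuations.** On $\mathbb R^n$, take $u_i(x)=\min(1,\max(0,x))$. The valuation just constructed is then semialgebraic, which gives hardness in (a).

For the upper bound, enumerate the tuples of formulas of ordered fields, with parameter variables, that could define the atoms of a given modal formula. For each tuple, satisfiability for some values of the parameters is a first-order statement about the real field. It is decidable by Tarski's theorem [19]. So semialgebraic satisfiability is recursively enumerable. ∎

### A.6 Proof of $\Pi^1_1$-Completeness (Theorem 10)

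It suffices to show that satisfiability on $\mathbb R^n$ is $\Sigma^1_1$-hard for $\mathcal L_{KB_{i,A}}$ and belongs to $\Sigma^1_1$ for $\mathcal L_{\Box[\forall]_I}$.

By Kleene's normal form theorem [16, Ch. 16], there are uniformly decidable trees $T_e\subseteq\mathbb N^{<\mathbb N}$ such that $\{e\mid T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. We may assume that each $T_e$ contains all sequences of length at most $1$. Identify sequences computably with natural numbers, so that $0$ is the root and $1$ is one of its children.

Define $\chi_e:\mathbb Z^2\to\{0,1,2\}$ by

$$\chi_e(l,m)=\begin{cases}1&\text{if }m\text{ is a child of }l\text{ in }T_e,\\2&\text{if }l\text{ is a child of }m\text{ in }T_e,\\0&\text{otherwise.}\end{cases}$$

Its three fibres are infinite and uniformly decidable.

**Lemma 22.** There are a finitely presented group $G$, a finitely generated subgroup $Q$, elements $a,b$ of infinite order, elements $g_0,g_1,g_2$, and words $s_e$ computable from $e$, such that

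$$a^{-l}b^m\in\langle s_e\rangle\,g_j\,Q\iff\chi_e(l,m)=j.$$

*Proof.* Let the free group $F$ on $a,b,h,s$ act on $\mathbb Z^3$. The generators $a,b,h$ translate by $(-1,0,0)$, $(0,1,0)$ and $(0,0,1)$. For $e\ge0$, enumerate each set $\chi_e^{-1}(j)\times\{e\}$ bijectively by $\mathbb Z$, uniformly computably, and let $s$ move each element to the next. On the remaining points, let $s$ be the identity.

Put $s_e=h^{-e}sh^e$. Its orbits on $\mathbb Z^2\times\{0\}$ are the three fibres of $\chi_e$. Put $g_0=1$, $g_1=b$ and $g_2=a^{-1}$. Then $g_j$ sends the origin into the fibre of $j$, and $a^{-l}b^m$ sends it to $(l,m,0)$. So the required equivalence holds with $Q$ replaced by the stabilizer $S\le F$ of the origin.

We now use Higman's device for replacing $S$ by a finitely generated subgroup. Membership in $S$ is decidable, so the HNN extension

$$\langle F,t\mid txt^{-1}=x\ \ (x\in S)\rangle$$

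is finitely generated and recursively presented. Every such group embeds in a finitely presented group [9]; let $G$ be one. Put $Q=tFt^{-1}$. By Britton's lemma [17, Ch. 11], $F$ embeds in the extension and $Q\cap F=S$. Since $a,b,s_e,g_j\in F$, the equivalence holds for $Q$. ∎

**The formula.** The pattern $\Lambda_e$ has vertices $o,o_1,o_2,v_0,v_1,v_2$, and is the union of the following subgraphs.

| Subgraph | Loops | Other edges |
|---|---|---|
| $H_0$ | one at $o$, labelled $a$ | $o\to o_1$, labelled $1$ |
| $V_0$ | one at $o$, labelled $b$ | $o\to o_2$, labelled $1$ |
| $V_1$ | one at $o_1$, labelled $s_e$ | $o_1\to v_j$, labelled $g_j$, for $j=0,1,2$ |
| $H_1$ | at $o_2$, labelled by the generators of $Q$ | $o_2\to v_j$, labelled $1$, for $j=0,1,2$ |

Thus $V_0\cap H_0=\{o\}$, $V_1\cap H_0=\{o_1\}$, $V_0\cap H_1=\{o_2\}$ and $V_1\cap H_1=\{v_0,v_1,v_2\}$. Let $\varphi_e$ be the conjunction of $\mathsf{Grid}_{\Lambda_e}$ with

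$$[\forall]\big(c_1\to\langle K_1\rangle(c_1\wedge d_1\wedge p_{v_1})\big)\ \wedge\ [\forall]\big(d_1\to\langle K_2\rangle(c_1\wedge d_1\wedge p_{v_2})\big).\tag{3}$$

We show that $\varphi_e$ is satisfiable on $\mathbb R^n$ iff $T_e$ has an infinite branch.

**From a model to a branch.** Lemma 20 gives a grid on $\mathbb R^2$ that is independent of the other coordinates. Fix $x_0\in C_0$ and $y_0\in D_0$.

For $x\in C_1$, the segment from $(x_0,y_0)$ to $(x,y_0)$ is represented by a path in $H_0$ from $o$ to $o_1$. By Lemma 18(a), its value does not depend on the representative. This value is $a^{l(x)}$ for a unique integer $l(x)$. By Lemma 21(b), the function $l$ is locally constant on $C_1$. In the same way, the segment from $(x_0,y_0)$ to $(x_0,y)$ has value $b^{m(y)}$, for a locally constant function $m$ on $D_1$.

Let $x\in C_1$ and $y\in D_1$, with $\ell(x,y)=v_j$. The vertical segment from $(x,y_0)$ to $(x,y)$ has its value in $\langle s_e\rangle g_j$. The horizontal segment from $(x_0,y)$ to $(x,y)$ has its value in $Q$. By Lemma 21(c), the sets $a^{l(x)}\langle s_e\rangle g_j$ and $b^{m(y)}Q$ meet. Lemma 22 now gives

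$$\ell(x,y)=v_j\quad\Longrightarrow\quad\chi_e(l(x),m(y))=j.\tag{4}$$

By (g3), $C_1$ is disjoint from $C_0$, so $C_1\ne\mathbb R$. The $\langle K_1\rangle$-formula in (3) implies $c_1$, by clause 1, so it does not denote the whole space. By Lemma 4(a), it denotes a closure. Thus (3) says that the points $x\in C_1$ with $\ell(x,y)=v_1$ for some $y\in D_1$ are dense in $C_1$.

By local constancy and (4), every element of $l(C_1)$ is a node of $T_e$ with a child in $m(D_1)$. Symmetrically, every element of $m(D_1)$ has a child in $l(C_1)$. These sets are non-empty, so $T_e$ has an infinite branch.

**From a branch to a model.** Let $l_1,m_1,l_2,m_2,\dots$ be the successive nodes of a branch. Assign a vertex of $\Lambda_e$ and an element of $G$ to each point of $\mathbb N^2$ as follows, where $i,k\ge1$ and $j=\chi_e(l_i,m_k)$.

| Point | Vertex | Element of $G$ |
|---|---|---|
| $(0,0)$ | $o$ | $1$ |
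| $(i,0)$ | $o_1$ | $a^{l_i}$ |
| $(0,k)$ | $o_2$ | $b^{m_k}$ |
| $(i,k)$ | $v_j$ | any element of $a^{l_i}\langle s_e\rangle g_j\cap b^{m_k}Q$ |

The last intersection is non-empty by Lemma 22.

Map each unit segment of the lattice, whose endpoints carry elements $\gamma$ and $\gamma'$, to a path of value $\gamma^{-1}\gamma'$ between their vertices. By the two tables, this path can be chosen in $V_0$ on the line $x=0$, and in $V_1$ on the other vertical lines. Likewise it can be chosen in $H_0$ on the line $y=0$, and in $H_1$ on the other horizontal lines. The boundary of each unit square has value $1$. By Lemma 18(a), the map extends to a continuous $\Phi:[0,\infty)^2\to\Delta$.

The fillings of the squares can be increasingly complicated, so we use a Cantor set of lines. Let $C=D$ be the union of the translates of the middle-thirds set by $0,1,2,\dots$. Put $C_0=D_0=\{0\}$ and $C_1=D_1=\{1,2,\dots\}$. Let $\kappa:\mathbb R\to[0,\infty)$ be the associated Cantor staircase. It is continuous, fixes each natural number, and is constant on each component of $\mathbb R\setminus C$. Put $\Psi=\Phi\circ(\kappa\times\kappa)$.

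Since $C\times C$ is zero-dimensional, it has a locally constant labelling $\ell$ with

$$\Psi(z)\in St(\ell(z)).\tag{5}$$

Let $r:\mathbb R\to C$ fix $C$ and send each component of its complement to one endpoint of that component. Extend $\ell$ to $\Gamma$ by $\ell(x,y)=\ell(r(x),r(y))$. Then (g1) holds, and (5) holds throughout $\Gamma$ because $\kappa r=\kappa$.

For $z'$ near $z$, the point $\Psi(z')$ lies in both $St(\ell(z))$ and $St(\ell(z'))$, which gives (g2). Condition (g3) also follows from (5). So we have a thin grid, and hence a model of $\mathsf{Grid}_{\Lambda_e}$. Finally, (5) gives $\ell(i,i)=v_1$ and $\ell(i+1,i)=v_2$ for all $i\ge1$. So (3) holds.

**The upper bound.** Write $[\forall]$ as $\Box_\emptyset$. An *$I$-box* is a product of bounded rational open intervals in the coordinates of $I$ and copies of $\mathbb R$ in the others. Let $\Box_{I_j}\psi_j$, for $1\le j\le k$, be the modal subformulas of $\varphi$.

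A *certificate* consists of:

- for each $j$, a set $\mathcal U_j$ of $I_j$-boxes, with union $U_j$;
- a sequence of distinct points $z_0,z_1,\dots\in\mathbb R^n$, with truth assignments $\beta_0,\beta_1,\dots$ to the atoms of $\varphi$.

Given a point $z$ and an assignment $\beta$, evaluate the subformulas propositionally, reading $\Box_{I_j}\psi_j$ as "$z\in U_j$". Call $(z,\beta)$ *admissible* if it makes $\psi_j$ true whenever $z\in U_j$. We require:

1. Every point has an admissible assignment, and all the pairs $(z_m,\beta_m)$ are admissible.
2. Every $I_j$-box outside $\mathcal U_j$ contains some $z_m$ such that $(z_m,\beta_m)$ makes $\psi_j$ false.
3. The pair $(z_0,\beta_0)$ makes $\varphi$ true.

A model of $\varphi$ gives a certificate: list the boxes contained in $[\![\psi_j]\!]$, and choose countably many witnesses. Conversely, given a certificate, use $\beta_m$ at $z_m$ and any admissible assignment elsewhere. By induction on subformulas, $[\![\Box_{I_j}\psi_j]\!]=U_j$. So $\varphi$ holds at $z_0$.

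Certificates are coded by reals, and only the first half of condition 1 quantifies over all points. Whether $z$ has an admissible assignment depends only on $J=\{j\mid z\in U_j\}$. So that half is a computable finite list of inclusions

$$\bigcap_{j\in J}U_j\subseteq\bigcup_{j\notin J}U_j.$$

Such an inclusion holds iff every compact rational box contained in the left side is contained in the right side. By Heine–Borel, this is arithmetical in the sets $\mathcal U_j$. Hence satisfiability is $\Sigma^1_1$. ∎

### A.7 Individual Knowledge and Evidence-Sharing (Proposition 12)

For the first claim, we show that every $\mathbf{Ind}_K$-consistent formula without $K_A$ is satisfiable on $\mathbb R^n$. Decidability then follows from Theorem 7.

Take a finite directed pseudo-model $Z$ for the formula, with $W_i$, $\rho_i$ and $\rho$ as in Lemma 17. Each $W_i$ has a greatest element $\top_i$. Let $M=|Z|$. Choose an interior map $(u_i,\sigma_i)$ from the middle-thirds set onto $W_i\times\mathbb Z/M$, preordered by the first coordinate. Extend it to $\mathbb R$ by the value $(\top_i,0)$. Then $u_i$ is interior for the topology of dense open subsets of $\mathbb R$. Indeed, the preimage of a non-empty up-set is dense and open, and the image of a dense open set is an up-set.

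List each fibre of $\rho$ by $\mathbb Z/M$, allowing repetitions. Let $f(x)$ be the entry with index $\sum_i\sigma_i(x_i)$ in the fibre over $(u_1(x_1),\dots,u_n(x_n))$. Since $n\ge2$, fixing $x_i$ and varying the other coordinates makes $f(x)$ range over all of $\rho_i^{-1}(u_i(x_i))$. So $f$ is onto, and it is interior from the dense-open topology of $\tau_i$ to $\le_i$. By Lemma 4(a), $K_i$ is the interior operator of that topology. Pulling back the valuation gives the required model.

For the second claim, note that $K_A$ is applied only to propositional formulas $\xi$ in $\varphi_e$. For these, $K_A\xi$ is equivalent to $[\mathsf{share}_A]K_1\xi$, which gives hardness. Conversely, the reduction axioms of [5] translate every formula with $[\mathsf{share}_A]$ computably into an equivalent formula of $\mathcal L_{KB_{i,A}}$. So Theorem 10 gives the upper bound. ∎
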